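# Local minimax rates for smooth mode curves in the presence of measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the mode $m(x)$ of a unimodal distribution of $Y$ given $X=x$ when $X$ is observed with additive error of known distribution. Once $m$ is smoother than the joint density forces it to be, the best possible rate at a point depends on how flat $m$ is there. For known smoothness, we construct an estimator that deconvolves along a fitted curve and attains a curve-specific rate without knowing the shape of the curve. We prove a matching lower bound at every interior point of every infinitely differentiable curve, for ordinary smooth and super smooth errors. The bounds agree up to constants, except at one boundary value of the error order, where a logarithmic gap remains. With the same exception, and for densities with at least four derivatives, we find the minimax rates for the height and location of the peak of a strongly concave mode curve.

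**MSC:** Primary 62G08; secondary 62G20, 62C20.

**Keywords:** Deconvoluting kernel, Fourier transform, local minimax risk, local mode, turning point.

## 1. Introduction

Nonparametric modal regression describes a response through the modes of its conditional density (Chen et al., 2016). Zhou and Huang (2016) extended it to an error-prone covariate by finding the modes of a deconvoluting kernel density estimator. Their rate is $n^{-1/(b+4)}$ for ordinary smooth error of order $b$ and $(\log n)^{-2/b}$ for super smooth error, at every covariate value. They asked whether their rates are minimax, and conjectured that the answer lies in the theory of density derivative estimation. They also observed that steep mode curves are harder to recover than flat ones. Later work has mainly concerned parametric curves (Li and Huang, 2019; Shi et al., 2019). We know of no lower bound in this literature, and of no nonparametric rate that reflects the shape of the curve.

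We show that steepness changes the optimal rate itself. Measurement error blurs the joint density horizontally, so it does the least damage where the mode curve is horizontal. Suppose that the conditional density is unimodal, the joint density has $\sigma+1$ derivatives, and the mode curve has $2\sigma$. The local minimax rates for $m(x_0)$ are then as follows.

| | ordinary smooth | super smooth |
|---|---|---|
| $m'(x_0)\ne0$ | $n^{-\sigma/(2\sigma+7/2+2b)}$ | $(\log n)^{-\sigma/b}$ |
| $m'(x_0)=0$ | $n^{-\sigma/(2\sigma+7/2+b)}$ | $(\log n)^{-2\sigma/b}$ |

Thus error of order $b$ costs at a turning point what error of order $b/2$ costs elsewhere. Our theorems cover every degree of flatness and every integer smoothness of the curve. One estimator adapts to the flatness at no cost in rate.

Several ingredients come from earlier work. Deconvoluting kernels are due to Carroll and Hall (1988) and Stefanski and Carroll (1990), and their polynomially weighted versions to Delaigle et al. (2009). Yao et al. (2012) smooth residuals from a local polynomial in the absence of measurement error, and Li and Huang (2019) deconvolve residuals from a straight line. We use two-point local risks in the spirit of Cai and Low (2015), and bound divergences as in Fan (1991) and Fan and Truong (1993). Our least favorable perturbations adapt the Neumann series argument of Donoho and Stark (1989) to a thin tube around the curve. Related phenomena are the dependence of regression rates on the vanishing order of the design (Gaïffas, 2005), and the direction-dependent visibility of edges in tomography (Quinto, 1993).

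Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs are in the appendices.

## 2. Nonparametric estimation along the mode curve

### 2.1. Data and measurement error model

We observe $n$ independent copies of $(W,Y)$, where $W=X+U$. The pair $(X,Y)$ has density $p$. The error $U$ is independent of $(X,Y)$, with known density $f_U$ and characteristic function $\phi_U$. It is either ordinary smooth (OS) or super smooth (SS) of order $b>0$.

Fix integers $\sigma\ge2$ and $\alpha\ge\sigma$. The class $\mathcal P$ consists of densities with $\sigma+1$ bounded derivatives such that, for $|x|\le1$, $p(x,\cdot)$ is unimodal with a nondegenerate mode $m(x)$, and $m$ has $\alpha$ bounded derivatives. Appendix A gives these conditions precisely, with their constants $L$ and $\lambda$. By the implicit function theorem, $m$ always has $\sigma$ derivatives. The four derivatives assumed by Zhou and Huang correspond to $\sigma=3$.

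We estimate $m^{(\nu)}(x_0)$ for $\nu\in\{0,1\}$ and $|x_0|\le1/2$. Constants $c,C$ do not depend on $n$ or on $p\in\mathcal P$, and $n$ is assumed large.

### 2.2. A corrected score along a curve

Let $\hat\Psi(\xi,y)=\int e^{-\mathrm i\xi x}\Psi(x,y)\,dx$, and put
$$\Psi^\sharp(w,y)=\frac1{2\pi}\int e^{\mathrm i\xi w}\frac{\hat\Psi(\xi,y)}{\phi_U(\xi)}\,d\xi .$$
Then $E\Psi^\sharp(W,Y)=\iint\Psi p$. We split the sample into a fixed number of equal blocks, and write $\langle\Psi\rangle$ for the average of $\Psi^\sharp(W,Y)$ over one block. The largest window we use is
$$\zeta=n^{-1/\{2(\alpha+1)(b+6)\}}\quad\text{(OS)},\qquad \zeta=(4d_1/\log n)^{1/b}\quad\text{(SS)},$$
where $d_1$ is the constant in condition (SS). A window $\ell$ is *admissible* if $0<\ell\le\zeta$ under (OS), and if $\ell=\zeta$ under (SS).

Write $u=(x-x_0)/\ell$. Give the polynomials in $u$ of degree less than $\alpha$ the norm $\|P\|^2=\int P^2K_1$, where $K_1$ is the kernel in Appendix A, and let $\pi_0,\dots,\pi_{\alpha-1}$ be an orthonormal basis. Let $v(P)$ be the sum of the absolute values of the nonconstant coefficients of $P$. The target is the Taylor polynomial $T_\ell(u)=\sum_{j<\alpha}m^{(j)}(x_0)(\ell u)^j/j!$, whose variation is
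$$\omega_m(\ell)=v(T_\ell)=\sum_{j=1}^{\alpha-1}|m^{(j)}(x_0)|\,\ell^j/j!.$$
It nearly solves $F(P)=0$, where
$$F(P)=\sum_j\pi_j\int\pi_j(u)K_1(u)\,p_y\{x_0+\ell u,P(u)\}\,du .$$

The accuracy with which we can estimate $F(P)$ is described by
$$B(\ell,v)=\begin{cases}\ell^\alpha+\min_{0<h\le1}\{h^\sigma+V(\ell,h,v)\}&\text{(OS)},\\ \ell^\alpha+v^\sigma&\text{(SS)},\end{cases}\qquad V(\ell,h,v)=\frac{(1+v/h)^b}{\sqrt{nh^3\ell^{1+2b}}}.\tag{2.1}$$
We take $\hat F(P)=\sum_j\pi_j\langle\Psi_j\rangle$, with $\Psi_j$ as follows. Under (OS), $h$ is the minimizer in (2.1) at $v=v(P)$, and
$$\Psi_j(x,y)=\frac{\pi_j(u)K_1(u)}{\ell h^2}K_2'\Big\{\frac{P(u)-y}{h}\Big\}.\tag{2.2}$$
If $V\{\ell,h,v(P)\}>1$, we set $\hat F(P)=0$ instead. The kernel in (2.2) follows the curve $P$ and varies in $x$ at frequency $\{1+v(P)/h\}/\ell$, so it is cheaper to deconvolve when $P$ is flat. Under (SS), $h=\zeta^\alpha$, and we use a band-limited expansion of (2.2):
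$$\Psi_j(x,y)=\frac{\pi_j(u)K_1(u)}{\ell h^2}\sum_{i=0}^{\sigma-1}\frac1{i!}\Big\{\frac{P(u)-P(0)}{h}\Big\}^iK_2^{(i+1)}\Big\{\frac{P(0)-y}{h}\Big\}.\tag{2.3}$$

### 2.3. Mode seeking and bandwidth selection

Put $\tau=\zeta^{1/5}$ and $J=\lceil5(\alpha+1)(b+6)\rceil$. A *fit* at $x_0$ with an admissible window $\ell$ uses $J+1$ blocks.

**Step 1.** From one block, compute the deconvoluting kernel estimator $\hat p(x,y)=\langle\Psi_{x,y}\rangle$, where
$$\Psi_{x,y}(x',y')=\zeta^{-2}K_1\{(x'-x)/\zeta\}K_2\{(y-y')/\zeta\}.$$
Let $\tilde y$ maximize $\hat p(x_0,\cdot)$ on $[-L,L]$. Put $\tilde a=\max\{\lambda,-\hat p_{yy}(x_0,\tilde y)\}$ and $P_0\equiv\tilde y$.

**Step 2.** For $i=0,\dots,J-1$, using a new block each time, let $P_{i+1}$ be the projection of $P_i+\hat F(P_i)/\tilde a$ onto the ball $\|P-P_0\|\le\tau$. Return $\hat P_\ell=P_J$.

Under (SS), we put $\hat\ell=\zeta$. Under (OS), we compute $\hat P_\ell$, from the same $J+1$ blocks, for every $\ell=2^{-i}\zeta\ge1/n$, $i\ge0$. We then let $\hat\ell$ minimize $\ell^{-\nu}B\{\ell,v(\hat P_\ell)\}$.

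Finally, we compute a fit $\hat P$ with window $\hat\ell$ from new blocks. The estimator $\hat m_\nu$ is $\hat\ell^{-\nu}\hat P^{(\nu)}(0)$, truncated to $[-L,L]$.

## 3. Asymptotic properties

### 3.1. Convergence rates associated with $\hat m_\nu$

Write $|Z|_M=(E|Z|^M)^{1/M}$. The following two lemmas and the theorem are proved in Appendix C.

**Lemma 3.1.** *For $p\in\mathcal P$, admissible $\ell$, $\|P\|\le L+1$ and $M\ge2$,*
$$\big|\,\|\hat F(P)-F(P)\|\,\big|_M\le C_MB\{\ell,v(P)\}.$$

**Lemma 3.2.** *For $p\in\mathcal P$, admissible $\ell$ and $M\ge2$,*
$$\big|\,\|\hat P_\ell-T_\ell\|\,\big|_M\le C_MB\{\ell,\omega_m(\ell)\}.$$

Define the curve-specific rate
$$R_\nu(m)=\inf_\ell\ \ell^{-\nu}B\{\ell,\omega_m(\ell)\},\tag{3.1}$$
where the infimum is over $0<\ell\le1$ under (OS), and $\ell=\zeta$ under (SS).

**Theorem 3.1.** *Under (OS) or (SS), for all $p\in\mathcal P$, $|x_0|\le1/2$ and $\nu\in\{0,1\}$,*
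$$E_p\{\hat m_\nu-m^{(\nu)}(x_0)\}^2\le CR_\nu(m)^2 .$$

### 3.2. A lower bound at every smooth curve

The *order* of a curve at $x_0$ is the least $k\ge1$ for which its $k$th derivative there is nonzero. If no such $k<\alpha$ exists, we put $k=\alpha$. Define
$$\theta=1-2b(k-1)+\nu(2\sigma+3+2b)/\sigma .$$
We call the case *exceptional* if (OS) holds, $\alpha>k\sigma$ and $\theta=0$. For given $k,\nu,\sigma$, this occurs for at most one $b$. For $\nu=0$, it requires $2b(k-1)=1$, which never holds for Laplace errors.

**Theorem 3.2.** *Assume (OS) or (SS). Let $\bar m$ be infinitely differentiable on $\mathbb R$, bounded together with each of its derivatives, and of order $k$ at $x_0$. Let $\nu\in\{0,1\}$ with $\nu<k$. Suppose that $L$ is large enough and $\lambda$ small enough, depending on $\bar m$.*

*For every $\kappa\in[0,1]$ there are $p_0,p_1\in\mathcal P$ such that $p_0$ does not depend on $n$ and has mode curve $m_0=\kappa\bar m$, while the mode curve of $p_1$ satisfies*
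$$\sup_{|x|\le1}|m_1(x)-m_0(x)|+R_\nu(m_1)\le CR_\nu(m_0).$$
*Outside the exceptional case, every estimator $\tilde m$ satisfies*
$$\max_{i=0,1}E_{p_i}\{\tilde m-m_i^{(\nu)}(x_0)\}^2\ge cR_\nu(m_0)^2 .$$
*In the exceptional case, the right side is divided by $\log n$. The constants and the required sample size do not depend on $\kappa$.*

The proof is in Appendix D. Outside the exceptional case, the two theorems identify $R_\nu(m_0)$ as the local minimax rate. An estimator that improves on it by an unbounded factor at $p_0$ must fail to do so at a nearby density whose own rate is no worse.

### 3.3. Explicit rates

**Corollary 3.1.** *Let $m$ be a fixed curve of order $k>\nu$ at $x_0$. Under (OS), $R_\nu(m)\asymp n^{-r_{\nu,k}}$, where*
$$r_{\nu,k}=\max_{\beta\in\{\min(\alpha,k\sigma),\,\alpha\}}\ \frac{\sigma(\beta-\nu)}{(2\sigma+3)\beta+(1+2b)\sigma+2b(\beta-k\sigma)_+}.\tag{3.2}$$
*Under (SS), $R_\nu(m)\asymp(\log n)^{-\{\min(\alpha,k\sigma)-\nu\}/b}$. For a straight line of slope $\kappa$ under (OS), uniformly in $\kappa\in[0,1]$,*
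$$R_0(m)\asymp n^{-r_{0,\alpha}}+(\kappa^{2b}/n)^{r_{0,1}}.$$

When $\alpha=\sigma$, shape plays no role, and the exponent for $m(x_0)$ is $\sigma/(2\sigma+4+2b)$. This is the usual exponent for a density derivative, and it equals that of Zhou and Huang when $\sigma=2$. As soon as $\alpha>\sigma$, every point has a larger exponent, and critical points have a larger one still. For $k\ge2$, $b>1/2$ and $\alpha\ge k\sigma$,
$$r_{0,k}=\frac{\sigma}{2\sigma+3+(1+2b)/k}.$$

Table 1 gives the exponents for Laplace errors and four derivatives of $p$. The exponent obtained by Zhou and Huang in that setting is $1/6$.

*Table 1. Local minimax exponents for $b=2$ and $\sigma=3$.*

| $\alpha$ | $r_{0,1}$ | $r_{0,2}$ | $r_{0,3}$ | $r_{1,2}$ |
|---|---|---|---|---|
| 3 | 3/14 | 3/14 | 3/14 | 1/7 |
| 6 | 2/9 | 6/23 | 6/23 | 5/23 |
| 12 | 12/53 | 6/23 | 9/32 | 11/49 |

### 3.4. Height and location of a peak

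The gain persists when the turning point is unknown. Let $\mathcal P_\cap$ consist of those $p\in\mathcal P$ for which $m''\le-\lambda$ on $[-1,1]$ and the maximizer $x^*$ of $m$ lies in $[-1/4,1/4]$.

**Theorem 3.3.** *Assume (OS) or (SS), $\sigma\ge3$, $L$ large enough and $\lambda$ small enough. Let $\nu=0$ correspond to estimating $m(x^*)$, and $\nu=1$ to estimating $x^*$. The minimax root mean squared error over $\mathcal P_\cap$ is of exact order*
$$n^{-r_{\nu,2}}\quad\text{(OS)},\qquad(\log n)^{-\{\min(\alpha,2\sigma)-\nu\}/b}\quad\text{(SS)}.$$
*In the exceptional case for $k=2$, the upper bound still holds, and the lower bound loses a factor $\sqrt{\log n}$.*

For example, take normal errors, $\sigma=3$ and $\alpha\ge6$. The height of the peak has rate $(\log n)^{-3}$ and its location has rate $(\log n)^{-5/2}$. Both are faster than the best rate, $(\log n)^{-3/2}$, for the curve at a point of nonzero slope, even though the location is measured along the contaminated axis. Corollary 3.1 and Theorem 3.3 are proved in Appendix E.

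## 4. Discussion

Density derivative estimation governs the problem when nothing more is known about the mode curve. With one further derivative of the curve, the optimal rate is faster and depends on its geometry. The window in Section 2.3 varies with the steepness of the curve, as Zhou and Huang proposed that bandwidths should. Our estimator also bends the kernel along the curve.

The results have several limits. We treat one mode, and assume that $f_U$ and the parameters of $\mathcal P$ are known. The many sample splits serve the proofs and are not a practical recommendation. The lower bounds concern points and peaks, not integrated risk. They use a covariate with unbounded support, so they do not cover a class with known compact support. We do not claim that (3.1) is sharp for $m'(x_0)$ when $m'(x_0)\neq0$. The logarithmic gap in the exceptional case remains open.

## Appendix A: Technical conditions

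**(I) Conditions defining $\mathcal P$.**

- (P1) The density $p$ and its partial derivatives of order at most $\sigma+1$ are continuous on $\mathbb R^2$ and bounded by $L$.
- (P2) For $|x|\le1$, $p(x,\cdot)$ is nondecreasing to the left of $m(x)$ and nonincreasing to the right, and $p_{yy}\{x,m(x)\}\le-\lambda$.
- (P3) The curve $m$ and its derivatives of order at most $\alpha$ are continuous on $[-1,1]$ and bounded by $L$.

**(II) Conditions on the kernels.** The kernel $K_1$ is a nonnegative Schwartz function with integral one, whose Fourier transform is supported in $[-1,1]$. The kernel $K_2$ is infinitely differentiable, is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,\sigma$.

**(III) Conditions on $U$.** The function $\phi_U$ is continuously differentiable, and one of the following holds for all $\xi$.

- (OS) $|\phi_U(\xi)|\ge c(1+|\xi|)^{-b}$ and $|\phi_U(\xi)|+|\phi_U'(\xi)|\le C(1+|\xi|)^{-b}$.
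- (SS) $ce^{-d_1|\xi|^b}\le|\phi_U(\xi)|\le Ce^{-d_2|\xi|^b}$ and $|\phi_U'(\xi)|\le C$, for some $d_1,d_2>0$.

## Appendix B: Auxiliary facts

**(B1)** If $E\Psi^\sharp(W,Y)^2\le CA^2$ and $\|\Psi^\sharp\|_\infty\le C\sqrt n\,A$, then $|\langle\Psi\rangle-E\langle\Psi\rangle|_M\le C_MA/\sqrt n$. This follows from Rosenthal's inequality.

**(B2)** The function $B(\ell,v)$ is nondecreasing in $v$, and changes by a bounded factor when $\ell$ or $v$ does. For bounded $e\ge0$,
$$B(\ell,v+e)\le C\{B(\ell,v)+e^\sigma\}.$$
Under (OS), this follows by replacing the minimizing $h$ with $\max\{h,\min(e,1)\}$. Under (SS) it is immediate.

**(B3)** Suppose that $z(u)=\mu\Phi\{u,z(u)\}$, where $\Phi$ and its derivatives up to order $\alpha$ are continuous and bounded by $C$, and $\mu$ is small. Implicit differentiation gives $|z^{(j)}|\le C'\mu$ for $0\le j\le\alpha$.

**(B4)** If two laws of the sample are within total variation distance $1/2$ and their parameters differ by $\epsilon$, then every estimator has mean squared error at least $\epsilon^2/16$ under one of them (Tsybakov, 2009, Chapter 2).

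We call an event *negligible* if its probability is $O(\zeta^r)$ for every $r$. By the choice of $J$, we have $B(\ell,v)\ge\tau^J$ for admissible $\ell$, and $R_\nu\ge\tau^J$. Negligible events therefore do not affect our risk bounds for bounded estimators.

## Appendix C: Convergence rate of $\hat m_\nu$

### C.1. Proof of Lemma 3.1

Write $v=v(P)$. Let $\bar p_y$ be the convolution of $p_y$ in $y$ with $h^{-1}K_2(\cdot/h)$. By (P1), $|\bar p_y-p_y|\le Ch^\sigma$, and $\bar p_y$ has $\sigma$ bounded derivatives in $y$.

*Ordinary smooth errors.* If $V>1$, the claim holds because $\|F(P)\|\le C$. Assume $V\le1$, so that $nh^3\ell\ge1$. We have
$$E\langle\Psi_j\rangle=\int\pi_j(u)K_1(u)\,\bar p_y\{x_0+\ell u,P(u)\}\,du,$$
so the bias is $O(h^\sigma)$.

Put $\Omega=(1+v/h)/\ell\ge1$. Every derivative of $P$ of positive order is at most $Cv(1+|u|)^\alpha$ in absolute value, and $K_1$ is a Schwartz function. Hence, for each $r\ge0$,
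$$|\partial_x^r\Psi_j|\le C_r\,\Omega^r\ell^{-1}h^{-2}(1+|u|)^{-2}\,\mathbf 1\{|y-P(u)|\le h\}.$$
Also $|\phi_U(\xi)|^{-1}\le C\Omega^b(1+|\xi|/\Omega)^b$. Use derivatives of order up to $\lceil b\rceil+1$, and put $A=\Omega^b(\ell h^3)^{-1/2}$. Plancherel's identity gives $\|\Psi_j^\sharp\|_2\le CA$. The Cauchy–Schwarz inequality in $\xi$, for each fixed $y$, gives $\|\Psi_j^\sharp\|_\infty\le CA(\Omega/h)^{1/2}$.

The density of $(W,Y)$ is at most $L$, and $\Omega/h\le C/(\ell h^2)\le Cn$. Thus (B1) bounds the stochastic error by $CA/\sqrt n=CV$.

*Super smooth errors.* The expectation is as above, with $\bar p_y$ replaced by its Taylor polynomial in $y$ of degree $\sigma-1$ about $P(0)$. The bias is therefore $O(h^\sigma+v^\sigma)$.

The transform of (2.3) vanishes for $|\xi|>1/\zeta$. On the remaining frequencies, $|\phi_U|^{-1}\le Cn^{1/4}$. Thus $\|\Psi_j^\sharp\|_\infty\le Cn^{1/4}\zeta^{-1}h^{-\sigma-1}$. Since $\zeta$ and $h$ are powers of $\log n$, (B1) gives a stochastic error of $O(\zeta^\alpha)$. ∎

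### C.2. Proof of Lemma 3.2

*The starting value.* The biases of $\hat p$ and $\hat p_{yy}$ are $O(\zeta)$. The derivatives of $\Psi^\sharp_{x,y}$ in $(x,y)$ of order at most three are bounded by
$$C\zeta^{-5}\sup_{|\xi|\le1/\zeta}|\phi_U(\xi)|^{-1}\le C\sqrt n\,\zeta .$$
Apply (B1) and the Sobolev embedding $W^{1,M}\subset C^0$, $M>2$, on $[-1,1]\times[-L,L]$. The supremum $\Delta$ of $|\hat p-p|+|\hat p_{yy}-p_{yy}|$ on this rectangle then satisfies $|\Delta|_M\le C_M\zeta$. So the complement of $G=\{\Delta\le\zeta^{1/2}\}$ is negligible.

By (P1) and (P2), $p\{x_0,m(x_0)\}-p(x_0,y)\ge c\min\{1,|y-m(x_0)|^2\}$. Put $a=-p_{yy}\{x_0,m(x_0)\}$. On $G$ we obtain
$$|\tilde y-m(x_0)|+|\tilde a-a|\le C\zeta^{1/4}.$$
Hence $T=T_\ell$ lies in the ball of Step 2, and $e_i=\|P_i-T\|\le2\tau$ for all $i$.

*The iteration.* Work on $G$. For $|\ell u|\le1/2$, Taylor's theorem and $p_y\{x,m(x)\}=0$ give $|p_y\{x_0+\ell u,T(u)\}|\le C|\ell u|^\alpha$. For other $u$, the same bound follows from (P1). Thus $\|F(T)\|\le C\ell^\alpha$.

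For $y$ between $P_i(u)$ and $T(u)$, we have $|p_{yy}(x_0+\ell u,y)+a|\le C\tau(1+|u|)^\alpha$. The mean value theorem gives
$$\|F(P_i)-F(T)+a(P_i-T)\|\le C\tau e_i .$$
The projection fixes $T$ and does not increase distances. Therefore
$$e_{i+1}\le C\tau e_i+C\ell^\alpha+C\|\hat F(P_i)-F(P_i)\|.$$

Write $B_\ell=B\{\ell,\omega_m(\ell)\}$. By Lemma 3.1 and (B2), the last term has conditional $M$th moment norm at most $C(B_\ell+e_i^\sigma)$, given the earlier blocks. Since $e_i^\sigma\le2\tau e_i$,
$$|e_{i+1}\mathbf 1_G|_M\le C\tau|e_i\mathbf 1_G|_M+CB_\ell .$$
After $J$ steps, $|e_J\mathbf 1_G|_M\le C(\tau^J+B_\ell)\le CB_\ell$. Off $G$, $e_J$ is bounded. ∎

### C.3. Proof of Theorem 3.1

Under (SS), the theorem follows from Lemma 3.2. Assume (OS). Taking $h=\zeta^\alpha$ in (2.1) shows that
$$B(\zeta,v)\le C\zeta^\alpha\quad\text{for bounded }v.\tag{C.1}$$
So windows larger than $\zeta$ improve (3.1) by at most a constant factor. Windows smaller than $2/n$ have $B_\ell\ge c$. With (B2), the minimum of $\ell^{-\nu}B_\ell$ over the dyadic grid is therefore at most $CR_\nu(m)$.

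By Lemma 3.2, Markov's inequality and a union bound, outside a negligible event we have
$$\|\hat P_\ell-T_\ell\|\le\min(2\tau,\tau^{-1/2}B_\ell)$$
for all $O(\log n)$ grid windows. Then $\|\hat P_\ell-T_\ell\|^\sigma\le2\tau^{1/2}B_\ell$. Applying (B2) in both directions gives $B\{\ell,v(\hat P_\ell)\}\asymp B_\ell$ throughout the grid. Hence $\hat\ell^{-\nu}B_{\hat\ell}\le CR_\nu(m)$. Apply Lemma 3.2 to the final fit, conditionally on $\hat\ell$. ∎

## Appendix D: The lower bound

### D.1. The base density and the scales

Translate the axes so that $x_0=0$ and $\bar m(0)=0$. We verify (P2) and (P3) on $|x|\le2$. Let
$$p_0(x,y)=f_X(x)\varphi\{y-m_0(x)\},$$
where $f_X$ and $\varphi$ are positive smooth densities with bounded derivatives. Choose $f_X$ constant on $[-2,2]$, with $f_X(x)\ge c/(1+x^2)$. Choose $\varphi$ quadratic on $[-1,1]$, with $\varphi'(t)$ having the sign of $-t$ for all $t$. Then, for a constant $a>0$,
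$$\partial_yp_0(x,y)=-a\{y-m_0(x)\}\qquad(|x|\le2,\ |y-m_0(x)|\le1).$$
Take $\lambda\le a/2$, and take $L$ to exceed by at least one the bounds in (P1) and (P3) for $p_0$ and $m_0$, before and after translation.

We choose small positive constants $c_2$, $c_1$ and $\gamma$, in this order. Constants in Sections D.2 and D.3 do not depend on $c_1$ or $\gamma$. Put
$$\delta=c_1R_\nu(m_0),\qquad h(t)=(\delta t^\nu)^{1/\sigma},\qquad\ell=\delta^{1/(\alpha-\nu)}.$$
Then $\delta\to0$ uniformly in $\kappa$, and $h(\ell)^\sigma=\ell^\alpha$. Let $\rho$ solve $\kappa\rho^k=h(\rho)$, with $\rho=\infty$ if $\kappa=0$. This is the distance over which the curve moves by $h$.

Put $t_i=2^i\min(\rho,\ell)$ for $0\le i\le N$, where $N$ is the first index with $t_N\ge\ell$. Also put
$$h_i=h(t_i),\qquad\rho_i=t_i\min\{1,h_i/(\kappa t_i^k)\}.$$
If $\rho\ge\ell$, then $N=0$ and $\rho_0=\ell$. If $\rho<\ell$, then $\alpha>k\sigma$, and
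$$h_i/(\kappa t_i^k)=2^{-i(k-\nu/\sigma)},\qquad\rho_i=\rho\,2^{-i(k-1-\nu/\sigma)}.\tag{D.1}$$
Since $\nu<k$, we have $\rho_i\le t_0$ in both cases.

### D.2. The perturbation

**Lemma D.1.** *There is a real function $q=\sum_{i=0}^Nq_i$, with each $q_i$ vanishing for $|y|>1$, such that the following hold.*

*(a) We have $\hat q_i(\xi,y)=0$ for $|\xi|\le c_2/\rho_i$, and $\|q_i\|_2^2+\|xq_i\|_2^2\le C\gamma^2h_i^{2\sigma+3}t_i$. Each horizontal line meets the supports of at most $C$ of the $q_i$.*

*(b) The partial derivatives of $q$ of order at most $\sigma+1$ are continuous and bounded by $C\gamma$. The functions $(1+x^2)q$, $q_y$ and $q_{yy}$ tend to zero uniformly.*

*(c) For $|x|\le2$, the solution $y=m_1(x)$ of $a\{y-m_0(x)\}=q_y(x,y)$ satisfies*
$$|(m_1-m_0)^{(j)}|\le C\gamma\ell^{\alpha-j}\quad(0\le j\le\alpha),\qquad(m_1-m_0)^{(\nu)}(0)=\gamma\delta .$$

The solution in (c) exists and is unique by (b).

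*Proof.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\psi(t)=t\chi(t)$.

**Case 1: $\rho\ge\ell$.** Write $h=h(\ell)$, so that $\kappa\ell^k\le h\le\ell$. Choose a real Schwartz function $H$ with $H^{(\nu)}(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Set
$$q(x,y)=a\gamma h^{\sigma+1}H(x/\ell)\psi(y/h).$$
Parts (a) and (b) are immediate for $c_2\le1$.

With $u=x/\ell$ and $m_1-m_0=hz$, the equation in (c) reads
$$z=\gamma h^{\sigma-1}H(u)\,\psi'\{m_0(\ell u)/h+z\}.$$
We have $|m_0^{(j)}(x)|\le C\kappa|x|^{(k-j)_+}$. So the derivatives of $m_0(\ell u)/h$ in $u$ are at most $C(1+|u|)^k$, and the decay of $H$ absorbs this growth. Now (B3) gives the bounds in (c). Near zero the factor $\psi'$ equals one, so $m_1-m_0=\gamma\ell^\alpha H(x/\ell)$ there. This gives the last claim in (c).

**Case 2: $\rho<\ell$.** Choose a small fixed $d>0$ such that $|\bar m(x)|\asymp|x|^k$ and $|\bar m'(x)|\asymp|x|^{k-1}$ for $0<|x|\le2d$. We aim to move the curve by
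$$g(x)=\gamma\delta x^\nu\chi(x/t_N).$$
Write $g=\sum_ig_i$, where
$$g_0=\gamma\delta x^\nu\chi(x/t_0),\qquad g_i=\gamma\delta x^\nu\{\chi(x/t_i)-\chi(x/t_{i-1})\}\quad(i\ge1).$$
Then $|g_i^{(j)}|\le C\gamma h_i^\sigma t_i^{-j}$. For $i\ge1$, $g_i$ is supported in $t_i/4\le|x|\le t_i$. Put
$$q_i^0(x,y)=a\,g_i(x)\,h_i\,\psi[\{y-m_0(x)\}/h_i].$$
We shall remove the low frequencies of $q_i^0$ without changing it near the curve.

*Geometry of the tube.* Let $\mathcal Y_i$ be the projection of the support of $q_i^0$ onto the $y$-axis, and let
$$S_i=\{(x,y):\ y\in\mathcal Y_i,\ |x|\le2d,\ |y-m_0(x)|\le2h_i\}.$$
By (D.1), points of $S_i$ satisfy $|y|\le C\kappa t_i^k$ and $|x|\le Ct_i$. For $i$ at least a fixed $i_0$, they also satisfy $|y|\ge c\kappa t_i^k$ and $|x|\ge ct_i$. So the sets $\mathcal Y_i$ have bounded overlap, and $S_i$ has area at most $Ch_it_i$.

Every horizontal section of $S_i$ has length at most $C\rho_i$. For $i<i_0$, this holds because $t_i\le C\rho_i$. For $i\ge i_0$, it holds because $m_0$ is monotone on each side of zero, with $|m_0'|\ge c\kappa t_i^{k-1}$ on the section.

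*Removing low frequencies.* Let $\|z\|_{(i)}$ be the maximum of $h_i^j\|D^jz\|_\infty$ over all partial derivatives $D^j$ of order $j\le\alpha+1$. Since $h_i\le\kappa t_i^k\le t_i$, we have $\|q_i^0\|_{(i)}\le C\gamma h_i^{\sigma+1}$. The cutoff
$$\eta_i(x,y)=\chi\{x/(2d)\}\,\chi[\{y-m_0(x)\}/(2h_i)]$$
has $\|\eta_i\|_{(i)}\le C$.

Fix a real Schwartz function $\Gamma$ whose Fourier transform is one on $[-1,1]$. Let $\Lambda_i$ be convolution in $x$ with $\Omega_i\Gamma(\Omega_i\,\cdot)$, where $\Omega_i=c_2/\rho_i$. This operator commutes with derivatives and does not enlarge the projection of the support onto the $y$-axis. If $z$ is supported in $S_i$, then so is $\eta_i\Lambda_iz$. The bound on horizontal sections gives
$$\|\eta_i\Lambda_iz\|_{(i)}\le C\Omega_i\rho_i\|z\|_{(i)}\le\tfrac12\|z\|_{(i)},$$
once $c_2$ is small. Define
$$z_i=\sum_{r\ge0}(\eta_i\Lambda_i)^rq_i^0,\qquad q_i=z_i-\Lambda_iz_i .$$
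Since $z_i=q_i^0+\eta_i\Lambda_iz_i$, we have $q_i=q_i^0-(1-\eta_i)\Lambda_iz_i$. Consequently,
$$q_i=q_i^0\quad\text{on }\{|x|\le d,\ |y-m_0(x)|\le h_i\}.\tag{D.2}$$

*Parts (a) and (b).* By construction, $\hat q_i=0$ for $|\xi|\le\Omega_i$, and $q_i=0$ for $y\notin\mathcal Y_i$. Also
$$\|z_i\|_{(i)}+\|q_i\|_{(i)}\le C\gamma h_i^{\sigma+1}.\tag{D.3}$$
The area bound gives $\|z_i\|_2^2\le C\gamma^2h_i^{2\sigma+3}t_i$. Young's inequality gives $\|q_i\|_2+\|xq_i\|_2\le C\|z_i\|_2$, because $z_i$ is supported in $|x|\le1$ and $\Omega_i\ge1$. This proves (a).

For $|x|\ge d/2$, only the tail of $\Gamma$ contributes to $q_i$. We have $\rho_i\le\rho<\ell$. We also have $h_i\ge\rho^\alpha$, because $h_i^\sigma\ge\delta\rho^\nu>\rho^\alpha$. Rapid decay of $\Gamma$ and bounded overlap therefore give, for every $r$,
$$|D^jq(x,y)|\le C_r\gamma\ell^r x^{-2}\qquad(|x|\ge d/2,\ j\le\alpha+1).\tag{D.4}$$
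Part (b) follows from (D.3), (D.4) and bounded overlap.

*Part (c).* Let $|x|\le d$ and $y=m_0(x)+g(x)$. We claim that $\partial_yq_i(x,y)=ag_i(x)$ for every $i$. Let $C_0$ be a large constant.

- If $|x|\le C_0t_i$, then $|g(x)|\le Ch_i^\sigma<h_i/2$, and the claim follows from (D.2).
- If $|x|>C_0t_i$, then $|g(x)|\le\gamma h(|x|)\le\gamma\kappa|x|^k$. For small $\gamma$ this gives $|y|\ge c\kappa|x|^k$, so $y\notin\mathcal Y_i$. Both sides of the claim are then zero.

Summing over $i$ shows that $m_1=m_0+g$ on $[-d,d]$. There $|g^{(j)}|\le C\gamma\ell^{\alpha-j}$ and $g^{(\nu)}(0)=\gamma\delta$. For $d/2\le|x|\le2$, use (D.4) and (B3). ∎

### D.3. The alternative is hard to detect

Put $p_1=p_0+q$. Part (a) of the lemma gives $\iint q=0$. For $|y|\le1$, we have $p_0\ge c/(1+x^2)$, so (b) gives $p_1\ge0$.

Let $|x|\le2$. By (b), $\partial_y^2p_1\le-a/2$ where $|y-m_0(x)|\le1$. Elsewhere $\partial_yp_1$ has the sign of $\partial_yp_0$, because $|\partial_yp_0|\ge c$ at such points with $|y|\le1$. Thus $p_1(x,\cdot)$ is unimodal with mode $m_1(x)$. By (b) and (c), $p_1\in\mathcal P$ for small $\gamma$.

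The densities of $(W,Y)$ under $p_1$ and $p_0$ differ by $q*f_U$, where the convolution is in $x$.

*Ordinary smooth errors.* Under $p_0$, the density of $(W,Y)$ is at least $c/(1+w^2)$ for $|y|\le1$. Let $D$ be the chi-squared divergence for one observation. Bounded overlap, Plancherel's identity, (OS) and (a) give
$$nD\le Cn\sum_i\iint(1+w^2)(q_i*f_U)^2\le C\gamma^2\sum_{i=0}^Nnh_i^{2\sigma+3}t_i\rho_i^{2b}.\tag{D.5}$$

Write $V_i=V(t_i,h_i,\kappa t_i^k)$. The $i$th term of the last sum is at most $Ch_i^{2\sigma}/V_i^2$. We have $\omega_{m_0}(t)\le C\kappa t^k$ and $t_i<2\ell$. So the definition of $R_\nu$ as an infimum gives
$$\delta/c_1\le Ct_i^{-\nu}(t_i^\alpha+h_i^\sigma+V_i)\le C\delta+Ct_i^{-\nu}V_i .$$
For small $c_1$, this forces $V_i\ge\delta t_i^\nu=h_i^\sigma$. Every term of the sum is therefore bounded by a constant.

If $N>0$, (D.1) shows that the terms form a geometric progression with ratio $2^\theta$. Outside the exceptional case, it follows that $nD\le C\gamma^2$, and we take $\gamma$ to be a small constant. In the exceptional case, $N\le C\log n$ because $\rho\ge\delta\ge c_1n^{-1/2}$, and we take $\gamma=c/\sqrt{\log n}$. The chi-squared divergence for the whole sample is at most $e^{nD}-1$. In both cases the total variation distance is then at most $1/2$.

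*Super smooth errors.* Since $t_0=\min(\rho,\ell)$,
$$t_0^{\alpha-\nu}+\kappa^\sigma t_0^{k\sigma-\nu}\le2\delta\le Cc_1(\zeta^{\alpha-\nu}+\kappa^\sigma\zeta^{k\sigma-\nu}).$$
We can thus make $t_0/\zeta$ as small as we please by decreasing $c_1$. By (a), $\hat q$ vanishes for $|\xi|\le c_2/t_0$. Choose $c_1$ so that $|\phi_U|\le Cn^{-3}$ on the remaining frequencies.

By (b), $\|q\|_2+\|xq\|_2\le C$. Hence $\|q*f_U\|_2\le Cn^{-3}$ and $\|w(q*f_U)\|_2\le C$. Splitting the integral at $|w|=n^3$ and applying the Cauchy–Schwarz inequality gives $\|q*f_U\|_1\le Cn^{-3/2}$. The total variation distance for the whole sample is $O(n^{-1/2})$.

### D.4. Concluding Theorem 3.2

The risk bound follows from Section D.3, (B4) and part (c). Part (c) also gives $|m_1-m_0|\le C\ell^\alpha\le C\delta$.

It remains to bound $R_\nu(m_1)$. Let $t$ be a window attaining $R_\nu(m_0)$ within a factor of two. Then $t^{\alpha-\nu}\le2\delta/c_1$, so $t\le C\ell$. By (c), $\omega_{m_1}(t)\le\omega_{m_0}(t)+C\ell^{\alpha-1}t$. Now (B2) gives
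$$R_\nu(m_1)\le CR_\nu(m_0)+C\ell^{\alpha-1}t^{1-\nu}\le CR_\nu(m_0).\qquad∎$$

## Appendix E: Explicit rates and peak estimation

### E.1. Proof of Corollary 3.1

We have $B\{t,\omega_m(t)\}\asymp B(t,t^k)$. For $k<\alpha$ this is because $\omega_m(t)\asymp t^k$, and for $k=\alpha$ it follows from (B2). The claim under (SS) is then immediate.

Assume (OS), and write $h(t)=(\delta t^\nu)^{1/\sigma}$. Since $V$ decreases in $h$, the rate $R_\nu$ is, up to a constant factor, the least $\delta$ for which some $t\le\delta^{1/(\alpha-\nu)}$ satisfies
$$n\,h(t)^{2\sigma+3}\,t^{1+2b}\min\{1,h(t)/t^k\}^{2b}\ge1.\tag{E.1}$$
The left side is a power of $t$ on each side of $\delta^{1/(k\sigma-\nu)}$, and is increasing below that point. Its maximum is thus attained at $t=\delta^{1/(\beta-\nu)}$, with $\beta=\min(\alpha,k\sigma)$ or $\beta=\alpha$. There $h(t)=t^{\beta/\sigma}$, and the left side equals
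$$n\,t^{(2\sigma+3)\beta/\sigma+1+2b+2b(\beta/\sigma-k)_+}.$$
This gives (3.2).

For a line, replace $t^k$ by $\kappa t$ in (E.1), with $\nu=0$. The left side increases in $t$. At $t=\delta^{1/\alpha}$ it equals $n\min(\delta^{1/r_{0,\alpha}},\kappa^{-2b}\delta^{1/r_{0,1}})$, which gives the last claim. ∎

### E.2. Proof of Theorem 3.3

*Lower bounds.* Use Appendix D with $\kappa=1$, $x_0=0$ and $\bar m(x)=-x^2$ on $[-2,2]$. Since $\alpha\ge3$, part (c) shows that $m_1-m_0\to0$ in $C^2$. Thus $p_0,p_1\in\mathcal P_\cap$ when $\lambda\le1$.

For $\nu=0$, the heights of the peaks differ by at least $m_1(0)=\gamma\delta$. For $\nu=1$, their locations differ by at least $m_1'(0)/L=\gamma\delta/L$. Apply Section D.3 and (B4).

*Upper bounds.* Under (OS), let $\beta$ attain (3.2) for $k=2$, and put $\ell^*=n^{-r_{\nu,2}/(\beta-\nu)}$. Comparing exponents shows that $\ell^*\le\zeta$. Under (SS), put $\beta=\min(\alpha,2\sigma)$ and $\ell^*=\zeta$. In both cases $\beta\ge3$, the desired rate is $(\ell^*)^{\beta-\nu}$, and
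$$B(\ell,\ell^2)\le C\ell^\beta\qquad(\ell^*\le\ell\le\zeta).\tag{E.2}$$
Under (OS), this follows by taking $h=\ell^{\beta/\sigma}$. With that choice, $V$ is comparable to a decreasing function of $\ell$, and it is $O\{(\ell^*)^\beta\}$ at $\ell^*$.

First compute fits with window $\zeta$, from common blocks, on a grid of mesh $\zeta^2$ in $[-1/4,1/4]$. By Lemma 3.2, with (C.1) under (OS), the errors of the estimated slopes have all moment norms $O(\zeta^2)$. Outside a negligible event, they are all at most $\zeta^{3/2}$. Let $x_1$ be the grid point with the smallest absolute estimated slope. Strong concavity then gives $|x_1-x^*|\le C\zeta^{3/2}\le\zeta$.

Put $\ell_1=\zeta$ and $\ell_{i+1}=\max(\ell^*,\zeta^{1/2}\ell_i)$. At stage $i$, compute a fit at $x_i$ with window $\ell_i$ from new blocks, and regard it as a function $\hat f_i$ of $x$. Let $x_{i+1}$ maximize $\hat f_i$ on
$$I_i=[x_i-\ell_i,x_i+\ell_i]\cap[-1/4,1/4].$$
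Stop after the first stage with $\ell_i=\ell^*$. The number of stages is bounded.

Condition on the earlier blocks, and suppose that $x^*\in I_i$. Then $|m'(x_i)|\le L\ell_i$, so $\omega_m(\ell_i)\le C\ell_i^2$ at the center $x_i$. By Lemma 3.2, (E.2) and Taylor's theorem,
$$Z_i=\sup_{I_i}|\hat f_i-m|+\ell_i\sup_{I_i}|\hat f_i'-m'|\quad\text{satisfies}\quad|Z_i|_M\le C_M\ell_i^\beta .$$

Optimality of $x_{i+1}$ gives $\hat f_i'(x_{i+1})(x^*-x_{i+1})\le0$. Strong concavity gives $m'(x_{i+1})(x^*-x_{i+1})\ge\lambda(x^*-x_{i+1})^2$. Therefore
$$|x_{i+1}-x^*|\le\frac{Z_i}{\lambda\ell_i},\qquad|\hat f_i(x_{i+1})-m(x^*)|\le Z_i .$$
The first bound has moment norms $O(\ell_i^2)=O(\zeta^{1/2}\ell_{i+1})$. So $x^*\in I_{i+1}$ outside a negligible event. At the last stage, the two bounds give the stated rates for $x_{i+1}$ and for $\hat f_i(x_{i+1})$ truncated to $[-L,L]$. ∎
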